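# Exactly unbiased and efficient estimators for beta regression models with dispersion covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias corrections for beta regression remove the first terms of an asymptotic expansion. We show that the bias can be removed altogether. We take the logit link for the mean and the log link for the precision, and assume that $h$ suitably placed design points are observed twice, where $h$ is the number of precision coefficients. All other design points may be distinct, and under constant precision a single duplicate is enough. We construct estimators of the coefficients and of the fitted means that are exactly unbiased on the whole parameter space, with covariance within $O(n^{-2})$ of the Cramér–Rao bound. In contrast, the precision itself has no unbiased estimator, and for some common nonlinear predictors unbiased estimation fails on every open set. For normal regression with log-linear variance we obtain exactly unbiased, efficient estimators without any duplicates.

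## 1 Introduction

Rates and proportions are routinely analysed with the beta regression model of Ferrari and Cribari-Neto (2004). Smithson and Verkuilen (2006) and Simas et al. (2010) let the precision, as well as the mean, depend on covariates, and the latter also allowed nonlinear predictors. Maximum likelihood estimators in these models are biased. In the simulations of Simas et al. with 20 observations, several estimated precisions average more than twice their true values.

Much work has gone into making this bias smaller. Ospina et al. (2006), for constant precision, and Simas et al. (2010), in general, calculated its $O(n^{-1})$ term from the formula of Cox and Snell (1968). They compared the resulting correction with that of Firth (1993) and with the bootstrap. Grün et al. (2012) provided software, and Kenne Pagui et al. (2017) treated median bias. Further terms can be removed by the iterated bootstrap (Hall and Martin, 1988) or by higher-order orthogonal moments (see Bonhomme et al., 2026). Using indirect inference, Zhang et al. (2022) obtain a bias of order $n^{-3}$ under smoothness conditions, and no bias if that of the initial estimator is linear in the parameter. None of these results shows whether beta regression has an unbiased estimator.

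The classical theory does not settle this either. In full exponential families, unbiased estimators are found by inverting Laplace transforms (Washio et al., 1956), and the minimum variance ones are asymptotically efficient under mild conditions (Portnoy, 1977). Kagan and Palamodov (1967) and Linnik (1968) used ideals of holomorphic functions to study curved families. Papadatos (2022) treated the gamma distribution and gave an unbiased estimator of the reciprocal precision of a beta sample. These works rely on a sufficient statistic of fixed dimension, which beta regression with a continuous covariate does not have.

Our aim is to remove the bias exactly, for every value of the parameter and with no loss of asymptotic efficiency. We first show that a fixed number of observations gives an unbiased, though noisy, estimator of any function that is holomorphic and of polynomial growth on a certain tube. We then factor the bias of a one-step estimator into such functions and two small quantities, each of which is estimated from a large part of the sample. The noise is thereby multiplied by $O(n^{-1})$.

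Several ingredients are borrowed. Deconvolution by imaginary shifts is in the spirit of Stefanski (1989), and the Stein equation for the beta law is studied by Goldstein and Reinert (2013). Sample splitting follows Schick (1986), and the use of products of independent residuals to estimate a remainder follows Robins et al. (2008).

Section 2 sets out the model. Section 3 treats the coefficients, and Section 4 the means and precisions. Section 5 considers constant precision, nonlinear predictors and the normal model. Section 6 concludes, and the Appendix proves three lemmas.

## 2 The model

We write $Y\sim\mathcal B(\mu,\phi)$ when $Y$ has density $y^{p-1}(1-y)^{q-1}/B(p,q)$ on $(0,1)$, where $p=\mu\phi$ and $q=(1-\mu)\phi$. Put $y^*=\operatorname{logit}y$, and let $\operatorname{expit}$ be the inverse of the logit. The responses $Y_i\sim\mathcal B(\mu_i,\phi_i)$, $i=1,\dots,n$, are independent, with
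$$\operatorname{logit}\mu_i=\eta_i=x_i^T\beta,\qquad \log\phi_i=\lambda_i=z_i^T\theta. \tag{1}$$
Here $\beta\in\mathbb R^k$, $\theta\in\mathbb R^h$, $\zeta=(\beta^T,\theta^T)^T$ and $d=k+h$.

Let $t(y)=(\log y,\log(1-y))^T$ and $J_i=\partial(p_i,q_i)/\partial\zeta^T$. The score of observation $i$ is
$$U_i(\zeta)=J_i(\zeta)^T\{t(Y_i)-E_\zeta t(Y_i)\},$$
and its covariance is $K_i(\zeta)$. We write $U_I,K_I$ for sums over an index set $I$, and $U,K$ for sums over the whole sample. For bounded covariates, $K_i\succeq c\operatorname{diag}(x_ix_i^T,z_iz_i^T)$ with $c>0$ locally uniformly in $\zeta$.

We make two assumptions on the design points $w_i=(x_i,z_i)$, which may change with $n$.

**(C1)** They lie in a fixed compact set, and their empirical distribution converges weakly to a law $Q$.

**(C2)** There are $h$ disjoint pairs of observations whose two members have the same covariates. The $z$-parts of the pairs converge to a basis of $\mathbb R^h$. The matrices $\int_{\mathcal N}xx^TdQ$ and $\int_{\mathcal N}zz^TdQ$ are nonsingular, where $\mathcal N$ is the set of $(x,z)$ for which the coordinates of $z$ in that basis have absolute sum less than 2.

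The last requirement holds for any nonsingular design whose $z_i$ lie in the convex hull of the basis. It also holds if the pairs converge to points of the support of $Q$ near which $x$ is not confined to a hyperplane.

Throughout, all $O(\cdot)$ terms are uniform for $\zeta$ in compact sets.

## 3 Removal of the bias for $\beta$ and $\theta$

**Theorem 1.** *Assume (C1) and (C2). For all large $n$ there is an estimator $\check\zeta$, with finite moments of all orders, such that*
$$E_\zeta\check\zeta=\zeta\quad\text{for every }\zeta\in\mathbb R^d.$$
*Moreover,*
$$E_\zeta\big|\check\zeta-\zeta-K(\zeta)^{-1}U(\zeta)\big|^2=O(n^{-2}),\qquad \operatorname{Cov}_\zeta\check\zeta=K(\zeta)^{-1}+O(n^{-2}). \tag{2}$$

Thus $\operatorname{Cov}\check\zeta\preceq\{1+O(n^{-1})\}K^{-1}$. Relative to the Cramér–Rao bound, exact unbiasedness costs at most a bounded number of observations.

### 3.1 Estimation from $2h+k$ observations

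By (C2) there are points $\bar w_1,\dots,\bar w_d$ in $\mathcal N\cap\operatorname{supp}Q$ such that the first $k$ have linearly independent $x$-parts and the last $h$ have linearly independent $z$-parts. Choose $k$ observations outside the pairs, called *singles*, whose covariates tend to $\bar w_1,\dots,\bar w_k$. We call the pairs and singles *reserved*.

Transform $\beta$ and $\theta$ linearly so that the $r$th single has $\eta=\beta_r$ and the $r$th pair has $\lambda=\theta_r$. These transformations converge to invertible limits, so they affect neither the assumptions nor the conclusions. For some $\kappa\in(1,2)$, the $\bar w_r$, and the singles when $n$ is large, satisfy $\|z\|_1<\kappa$. Fix constants $L_1,L_2,\psi$ with
$$L_2>\pi/2,\qquad \kappa L_2<\pi/2+\psi<\pi,\qquad \pi+2\psi<L_1<2\pi.$$

The first lemma estimates functions of $\eta$ from one observation when $\phi$ is known. The estimator depends holomorphically on $\log\phi$ in a wide strip.

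**Lemma 1.** *Let $a$ be holomorphic for $|\Im\eta|<L_1$, with $|a(\eta)|\le(1+|\eta|)^N$. Put $a^\sharp(v)=(2\pi)^{-1}\int_{-\pi}^{\pi}a(v+iu)\,du$ and*
$$\Psi_a(y,\phi)=\phi(\phi+1)\int_0^\infty e^{-c\phi}\int_{ye^{-c}}^{1-(1-y)e^{-c}}a^\sharp\!\left(\log\frac{c+\log\{(1-\xi)/(1-y)\}}{c+\log(\xi/y)}\right)d\xi\,dc .$$
*If $Y\sim\mathcal B(\mu,\phi)$, then $E\Psi_a(Y,\phi)=a(\operatorname{logit}\mu)$. Moreover, $\lambda\mapsto\Psi_a(y,e^\lambda)$ extends holomorphically to $|\Im\lambda|<\kappa L_2$, where it is bounded by $C_N(1+|y^*|)^N$.*

The second lemma estimates functions of $\log\phi$ from a pair $Y,Y'$. Define
$$\alpha=\sqrt{YY'},\quad \alpha'=\sqrt{(1-Y)(1-Y')},\quad S=-2\log(\alpha+\alpha'),\quad b=\Big(\frac{\alpha-\alpha'}{\alpha+\alpha'}\Big)^2,$$
and $g(s)=\{(1-e^{-s})(1-be^{-s})\}^{-1/2}$. Fix $\gamma\in(\pi/2,L_2)$. Let $\mathcal C$ be the upward contour consisting of the rays $\arg u=\pm\gamma$, $|u|\ge1$, joined by the arc of the unit circle through 1.

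**Lemma 2.** *Let $a$ be holomorphic for $|\Im\lambda|<L_2$, with $|a(\lambda)|\le(1+|\lambda|)^N$. Put*
$$a^\flat(c)=\frac1{2\pi i}\int_{\mathcal C}e^ua\Big(\log\frac uc\Big)\frac{du}u,\qquad \Upsilon_a=\frac1{g(S)}\,\frac d{ds}\int_0^sa^\flat(s-c)g(c)\,dc\,\Big|_{s=S}.$$
*If $Y,Y'$ are independent $\mathcal B(\mu,\phi)$, then $E\Upsilon_a=a(\log\phi)$. Moreover,*
$$|\Upsilon_a|\le C_N(1+|\log S|)^N(1+|\log(1-b)|),$$
*and every moment of this bound is locally bounded in $(\mu,\phi)$.*

Now consider the tube
$$\mathcal T=\{\zeta\in\mathbb C^d:|\Im\beta_r|<L_1,\ |\Im\theta_s|<L_2\text{ for all }r,s\}.$$
Let $\mathcal A$ be the algebra of holomorphic functions on $\mathcal T$ for which $\|a\|_N=\sup_{\mathcal T}|a(\zeta)|(1+|\zeta|)^{-N}$ is finite for some $N$.

**Proposition 1.** *There is a linear map $\Lambda$ from $\mathcal A$ to statistics of the reserved observations such that $E_\zeta\Lambda a=a(\zeta)$ for all real $\zeta$, and $|\Lambda a|\le\|a\|_NM_N$. Here $M_N$ does not depend on $a$, and each of its moments is $O(1)$.*

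*Proof.* Apply Lemma 1 in the variables $\beta_1,\dots,\beta_k$ in turn. At step $r$ use the $r$th single, with $\phi=\exp(z^T\theta)$ for its covariate $z$. This is permitted on $\mathcal T$ because $|\Im z^T\theta|<\kappa L_2$.

The integrals preserve holomorphy in the remaining variables. We therefore obtain a function of $\theta$ and of the singles that is holomorphic in $\theta$ and has polynomial growth in $\theta$ and in the $Y^*$. Evaluated at the true $\theta$, it has mean $a(\beta,\theta)$.

Next apply Lemma 2 in $\theta_1,\dots,\theta_h$, using the $r$th pair at step $r$. Taking expectations in the reverse order gives $a(\zeta)$. The bounds of the two lemmas multiply to give $M_N$. ∎

In particular, $\Lambda\zeta$ is already unbiased for $\zeta$, but it is not consistent.

### 3.2 Two exact expansions

Fix a real point $\tilde\zeta$, put $\Delta=\zeta-\tilde\zeta$, and mark with a tilde any quantity evaluated at $\tilde\zeta$. Let $\mathcal P$ be the class of measurable functions with $|P(y)|\le C(1+|y^*|)^N$ for some $C,N$. We call elements of $\mathcal A$ or $\mathcal P$ *controlled* if their exponents $N$ are fixed and their constants are bounded uniformly in $i$, in $n$, and in $\tilde\zeta$ over bounded sets.

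Changing one coordinate at a time, we can write any controlled $a\in\mathcal A$ as
$$a(\zeta)=a(\tilde\zeta)+\sum_{r=1}^d\Delta_ra_r(\zeta), \tag{3}$$
with controlled $a_r\in\mathcal A$. The difference quotients are bounded directly for $|\Delta_r|\ge1$, and by the maximum principle for $|\Delta_r|<1$. If $a$ vanishes whenever $\beta=\tilde\beta$, only the terms with $r\le k$ are needed.

Means of statistics generally have singularities in $\mathcal T$, so they do not belong to $\mathcal A$. They nevertheless have the following expansion, in which $\dot G$ denotes the row vector of derivatives.

**Lemma 3.** *Let $G(\zeta)=a(\zeta)E_\zeta P(Y_i)$, with $a\in\mathcal A$ and $P\in\mathcal P$ controlled. For all real $\zeta$,*
$$G(\zeta)=G(\tilde\zeta)+\dot G(\tilde\zeta)\Delta+\sum_{r,s}\Delta_r\Delta_s\,E_\zeta\Gamma_{rs}(\zeta,Y_i). \tag{4}$$
*Each $\Gamma_{rs}(\zeta,y)$ is a sum of a fixed number of products $a'(\zeta)P'(y)$ with controlled factors.*

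*Proof.* We drop the index $i$ and regard functions of $y$ as functions of $y^*$. The density $f$ of $Y^*$ satisfies $(\log f)'=p(1-y)-qy$. Put
$$A(y^*)=\frac1{\tilde f(y^*)}\int_{-\infty}^{y^*}(P-\tilde EP)\tilde f=-\frac1{\tilde f(y^*)}\int_{y^*}^{\infty}(P-\tilde EP)\tilde f .$$
The density $\tilde f$ is comparable to $e^{\tilde py^*}$ on the negative axis and to $e^{-\tilde qy^*}$ on the positive axis. Hence $A$ is a controlled element of $\mathcal P$.

We have $P-\tilde EP=A'+\{\tilde p(1-y)-\tilde qy\}A$, while integration by parts gives $E_\zeta[A'+\{p(1-Y)-qY\}A]=0$. Therefore
$$E_\zeta P-\tilde EP=-(p-\tilde p)E_\zeta\{(1-Y)A\}+(q-\tilde q)E_\zeta(YA).$$

Let
$$W(\zeta)=\frac{1+e^{\eta}}{1+e^{\tilde\eta}}\exp\Big(-\sum_r\Delta_r^2\Big).$$
The first factor cancels the poles of $p$ and $q$, and the second cancels their exponential growth. So $W$, $Wp$ and $Wq$ are bounded, controlled elements of $\mathcal A$. Now
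$$E_\zeta P-\tilde EP=(1-W)E_\zeta(P-\tilde EP)-W(p-\tilde p)E_\zeta\{(1-Y)A\}+W(q-\tilde q)E_\zeta(YA).$$
The three coefficients on the right belong to $\mathcal A$ and vanish at $\tilde\zeta$.

Write $G-\tilde G=(a-\tilde a)E_\zeta P+\tilde a(E_\zeta P-\tilde EP)$ and apply (3). This gives $G-\tilde G=\sum_r\Delta_rG_r$, where each $G_r$ is a finite sum of functions of the same form as $G$. By continuity, $G_r(\tilde\zeta)=\partial_rG(\tilde\zeta)$. Repeating the argument for each $G_r$ yields (4). ∎

The second expansion expresses $\Delta$ through moments. Let $H(y)=(y,y(1-y))^T$ and
$$m_i(\zeta)=E_\zeta H(Y_i)=\big(\mu_i,\ \mu_i(1-\mu_i)\operatorname{expit}\lambda_i\big)^T.$$

**Lemma 4.** *There are neighbourhoods $O_r$ of $\bar w_r$ with the following property. If $w_{i_r}\in O_r$ for $r=1,\dots,d$, then for all real $\zeta$,*
$$\Delta=\sum_{r=1}^d\Omega_r(\zeta)\{m_{i_r}(\zeta)-m_{i_r}(\tilde\zeta)\}, \tag{5}$$
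*where the $d\times2$ matrices $\Omega_r$ have controlled entries in $\mathcal A$.*

*Proof.* The function
$$\rho(u,\tilde u)=\frac{u-\tilde u}{\operatorname{expit}u-\operatorname{expit}\tilde u}=\frac{2(u-\tilde u)\cosh(u/2)\cosh(\tilde u/2)}{\sinh\{(u-\tilde u)/2\}}$$
is holomorphic in $u$, with linear growth, on every closed strip $|\Im u|\le L<2\pi$. Choose the $O_r$ so small that, for one such $L$:

- $L_1\|x\|_1\le L$ on $O_1,\dots,O_k$, and $L_2\|z\|_1\le L$ on $O_{k+1},\dots,O_d$;
- the matrices with rows $x_{i_1}^T,\dots,x_{i_k}^T$ and $z_{i_{k+1}}^T,\dots,z_{i_d}^T$ have bounded inverses.

For each of the first $k$ observations, $\eta-\tilde\eta=\rho(\eta,\tilde\eta)(\mu-\tilde\mu)$. Solving these $k$ linear equations gives (5) for $\beta-\tilde\beta$.

For any one of the last $h$ observations, let $v=\mu(1-\mu)\operatorname{expit}\lambda$ and
$$c(\zeta)=e^{-(\eta-\tilde\eta)^2}(2+2\cosh\eta)\,\rho(\lambda,\tilde\lambda).$$
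Then $c\in\mathcal A$. Since $2+2\cosh\eta=1/\{\mu(1-\mu)\}$, we also have
$$cv=e^{-(\eta-\tilde\eta)^2}\{\lambda-\tilde\lambda+\rho(\lambda,\tilde\lambda)\operatorname{expit}\tilde\lambda\}\in\mathcal A.$$
Thus $\lambda-\tilde\lambda-c(v-\tilde v)$ is a controlled element of $\mathcal A$, and it vanishes when $\beta=\tilde\beta$. By (3) it is a combination of the coordinates of $\beta-\tilde\beta$, for which (5) is already known. Solving the resulting $h$ equations gives (5) for $\theta-\tilde\theta$. ∎

### 3.3 The estimator

We need a balanced split of the sample and a preliminary estimate.

**Lemma 5.** *The unreserved indices can be split into sets $I_1,I_2,I_3$, each of size $n/3+O(n^{1/2})$ and with limiting design $Q$, such that $K_{I_j}=K/3+O(n^{1/2})$.*

*Let $\tilde\zeta$ minimize $\sum_{i\in I_j}|H(Y_i)-m_i(\zeta')|^2$ over the finite set $\{\zeta'\in n^{-1}\mathbb Z^d:|\zeta'|\le R_n\}$. If $R_n\to\infty$ slowly enough, then for every $\nu>0$,*
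$$E_\zeta\big(|\tilde\zeta-\zeta|^4\,1\{|\tilde\zeta-\zeta|\le1\}\big)=O(n^{-2}),\qquad P_\zeta(|\tilde\zeta-\zeta|>1)=O(n^{-\nu}).$$

Compute $\tilde\zeta$ from $I_2$. Each $O_r$ contains a positive proportion of $I_3$. For a small $c>0$ we can therefore choose in $I_3$ two collections of $\ell=\lfloor cn\rfloor$ tuples $(i_1,\dots,i_d)$ as in Lemma 4, with no index used twice. Let $D$ be the average, over the first collection, of
$$\sum_{r=1}^d\Omega_r(\cdot)\{H(Y_{i_r})-m_{i_r}(\tilde\zeta)\},$$
and define $D'$ in the same way from the second. These are random elements of $\mathcal A^d$. By (5), at the true parameter,
$$E_\zeta\{D(\zeta)\mid\tilde\zeta\}=E_\zeta\{D'(\zeta)\mid\tilde\zeta\}=\zeta-\tilde\zeta=\Delta. \tag{6}$$

For $i\in I_1$, apply Lemma 3 to each coordinate of the statistic $U_i(\tilde\zeta)$, holding $\tilde\zeta$ fixed. This gives vector-valued $\Gamma_{irs}$ with
$$E_\zeta U_i(\tilde\zeta)=K_i(\tilde\zeta)\Delta+\sum_{r,s}\Delta_r\Delta_sE_\zeta\Gamma_{irs}(\zeta,Y_i). \tag{7}$$
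Define
$$\mathcal R=\Re\,\Lambda\Big[\sum_{i\in I_1}\sum_{r,s}D_r(\cdot)D'_s(\cdot)\Gamma_{irs}(\cdot,Y_i)\Big],\qquad \check\zeta_1=\tilde\zeta+K_{I_1}(\tilde\zeta)^{-1}\{U_{I_1}(\tilde\zeta)-\mathcal R\}. \tag{8}$$
This is a Fisher scoring step with a corrected score. Permuting $I_1,I_2,I_3$ cyclically gives $\check\zeta_2$ and $\check\zeta_3$, and we put $\check\zeta=(\check\zeta_1+\check\zeta_2+\check\zeta_3)/3$.

*Proof of Theorem 1.* For large $n$ the limiting design makes every $K_{I_j}(\tilde\zeta)$ invertible, with inverse $O(n^{-1})$ for bounded $\tilde\zeta$. Since $\tilde\zeta$ takes finitely many values, Proposition 1 shows that $\check\zeta$ has moments of all orders.

*Unbiasedness.* Condition on $\tilde\zeta$. The reserved observations, those in $I_1$, and the two collections of tuples are mutually independent. Integrating over the reserved observations replaces $\Lambda$ by evaluation at the true $\zeta$. By (6), the conditional mean of $\mathcal R$ is then the sum over $I_1$ of the last terms in (7). Hence
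$$E_\zeta(\check\zeta_1\mid\tilde\zeta)=\tilde\zeta+\Delta=\zeta$$
for every real $\zeta$ and every value of $\tilde\zeta$.

*Size of the correction.* Let $\zeta$ range over a compact set, and condition on a value of $\tilde\zeta$ with $|\Delta|\le1$. Each coordinate of $\mathcal R$ has the form
$$\ell^{-2}\sum_{j,j'}c_{jj'}e_je'_{j'}.$$
Here the $e_j$ are the $2d\ell$ coordinates of the residuals $H(Y_i)-m_i(\tilde\zeta)$ that enter $D$, and the $e'_{j'}$ are those that enter $D'$. The coefficients are independent of these residuals. By Proposition 1,
$$|c_{jj'}|\le CM_N\sum_{i\in I_1}(1+|Y_i^*|)^N,$$
and this bound has second moment $O(n^2)$.

Since $|Ee_j|\le C|\Delta|$ and different observations are independent,
$$\sum_{j,j_1}|E(e_je_{j_1})|\le C(\ell^2|\Delta|^2+\ell),$$
and likewise for $e'$. Expanding the square gives
$$E(|\mathcal R|^2\mid\tilde\zeta)\le Cn^2(|\Delta|^2+n^{-1})^2. \tag{9}$$

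*Efficiency.* Let $\varepsilon_1=\check\zeta_1-\zeta-K_{I_1}(\zeta)^{-1}U_{I_1}(\zeta)$. Its conditional mean is zero, so it suffices to bound its conditional variance. Up to a constant, the difference
$$K_{I_1}(\tilde\zeta)^{-1}U_{I_1}(\tilde\zeta)-K_{I_1}(\zeta)^{-1}U_{I_1}(\zeta)$$
is a sum of the independent vectors $t(Y_i)$, multiplied by matrices of size $O(|\Delta|/n)$. Its variance is thus $O(|\Delta|^2/n)$. Together with (9), this gives
$$E(|\varepsilon_1|^2\mid\tilde\zeta)\le C(|\Delta|^2+n^{-1})^2\qquad\text{when }|\Delta|\le1.$$

To handle the event $|\Delta|>1$, note that all factors in (8) are controlled. For $|\tilde\zeta|\le R$ we therefore have $|\check\zeta_1|\le C_RZ$, where $C_R$ depends on neither $n$ nor $\zeta$, and $Z$ is independent of $\tilde\zeta$ with $EZ^2=O(1)$. Let $R_n$ grow so slowly that $C_{R_n}\le n$. Lemma 5 then gives $E|\varepsilon_1|^2=O(n^{-2})$.

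The same bound holds for $\check\zeta_2$ and $\check\zeta_3$. Furthermore, $\frac13K_{I_j}^{-1}=K^{-1}+O(n^{-3/2})$, and the reserved observations contribute $O(n^{-1})$ in $L^2$ to $K^{-1}U$. This proves the first part of (2).

Finally, differentiating $E_\zeta\check\zeta=\zeta$ gives $E(\check\zeta U^T)=I_d$. So $\check\zeta-K^{-1}U$ is uncorrelated with $U$, and the second part of (2) follows. ∎

## 4 Removal of the bias for $\mu$ and $\phi$

Substituting $\check\zeta$ in a nonlinear function reintroduces bias, so the fitted means need their own correction.

**Theorem 2.** *Assume (C1) and (C2). Let observation $i$ lie outside the pairs, and let $G(\zeta)=E_\zeta P(Y_i)$ for a fixed real $P\in\mathcal P$. For all large $n$ there is an estimator $\check G$ such that $E_\zeta\check G=G(\zeta)$ for every $\zeta\in\mathbb R^d$, and*
$$\operatorname{Var}_\zeta\check G=\dot GK^{-1}\dot G^T+O(n^{-2}).$$
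*This applies in particular to $\mu_i$ and to $P_\zeta(Y_i\le y)$.*

*Proof.* Keep observation $i$ out of the singles and out of $I_1,I_2,I_3$. With $\Gamma_{rs}$ as in (4), put
$$\mathcal R_G=\Re\,\Lambda\Big[\sum_{r,s}D_rD'_s\Gamma_{rs}(\cdot,Y_i)\Big],\qquad \check G_1=G(\tilde\zeta)+\dot G(\tilde\zeta)(\check\zeta_1-\tilde\zeta)+\mathcal R_G .$$
By (4) and (6), $E(\check G_1\mid\tilde\zeta)=G(\zeta)$. Also,
$$\check G_1-G(\zeta)-\dot G(\zeta)(\check\zeta_1-\zeta)=\{\dot G(\tilde\zeta)-\dot G(\zeta)\}(\check\zeta_1-\zeta)+\mathcal R_G-E(\mathcal R_G\mid\tilde\zeta).$$
For $|\Delta|\le1$, the argument for (9) bounds the conditional second moment of the right side by $C(|\Delta|^2+n^{-1})^2$. The event $|\Delta|>1$ is treated as before.

Averaging over the three permutations gives $\check G=G+\dot GK^{-1}U+O(n^{-1})$ in $L^2$. The remainder is uncorrelated with $U$ because $\check G$ is unbiased. ∎

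For the precision, $z_i^T\check\theta$ is exactly unbiased and efficient for $\log\phi_i$. There is no such result on the original scale. Papadatos (2022, Corollary 2.1) found a similar obstruction for the gamma rate parameter.

**Proposition 2.** *If both predictors in (1) contain an intercept, no estimator is unbiased for $\phi_i$ on $\mathbb R^d$, whatever the design and the sample size.*

*Proof.* Set all slopes to zero, so that the observations share the same $(p,q)$. For $q\ge1$, comparing densities shows that any estimator $\delta$ satisfies
$$E_{p,q}|\delta|\le\{B(p,1)/B(p,q)\}^nE_{p,1}|\delta|.$$
If $\delta$ is integrable, the right side grows like $q^{np}$ as $q\to\infty$. For $p<1/n$ this is incompatible with $E_{p,q}\delta=p+q$. ∎

## 5 Some special cases

### 5.1 The linear model with constant precision

Here $h=1$ and $z_i=1$, so $\mathcal N$ contains every design point. Condition (C2) only requires that $\int xx^TdQ$ be nonsingular and that *one design point, anywhere, be observed twice*. By the birthday problem, such a duplicate occurs with probability tending to one when the covariates are drawn independently from a distribution on $o(n^2)$ points.

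Since $L_2<\pi$, the dispersion $1/(1+\phi)$ belongs to $\mathcal A$. Taking $P=1$ in Lemma 3, the proof of Theorem 2 gives an exactly unbiased, efficient estimator of it as well.

In a one-way layout, a duplicate is also necessary for unbiased estimation of $\log\phi$. Suppose each observation has its own mean. The beta densities satisfy
$$f_{p,q}=\mu f_{p+1,q}+(1-\mu)f_{p,q+1},$$
so every joint law with precision $\phi$ is a finite mixture of joint laws with precision $\phi+1$. An unbiased estimator would force $\log\phi=\log(\phi+1)$.

### 5.2 Nonlinear predictors

Theorem 1 cannot be extended to the whole nonlinear class of Simas et al. (2010), even locally.

**Proposition 3.** *Let $\mu_i(\zeta)$ and $\phi_i(\zeta)$ be real analytic on $\mathbb R^d$, and let one coordinate $\theta_0$ enter only as an additive intercept in every $\log\phi_i$. Suppose that $\zeta_r$ is unbounded on a set $\mathcal S$ on which all $(\mu_i,\phi_i)$ stay in a compact subset of $(0,1)\times(0,\infty)$. Then no estimator is unbiased for $\zeta_r$ on any nonempty open set.*

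*Proof.* Suppose that $\delta$ is unbiased on a neighbourhood of $\zeta^0$. Let $\Xi$ be the set where $p_i>p_i(\zeta^0)$ and $q_i>q_i(\zeta^0)$ for all $i$. It consists of the points at which $\theta_0$ exceeds a continuous function of the other coordinates. It is therefore open and connected, and it meets the neighbourhood.

On $\Xi$, the mean $E_\zeta\delta$ is a ratio of convergent Laplace transforms, so it is analytic and equals $\zeta_r$ throughout $\Xi$. It also satisfies
$$|E_\zeta\delta|\le E_{\zeta^0}|\delta|\prod_i\frac{B(p_i(\zeta^0),q_i(\zeta^0))}{B(p_i,q_i)}.$$
A translate of $\mathcal S$ in the direction of $\theta_0$ lies in $\Xi$. The right side is bounded on this translate and $\zeta_r$ is not, a contradiction. ∎

Both simulation models of Simas et al. are covered. In the first, the predictors contain $x_2^{\beta_2}$ and $x_2^{\theta_2}$ with $x_2>1$, and we let $\beta_2$ or $\theta_2$ tend to $-\infty$. In the second, $\operatorname{logit}\mu=\beta_0x^{\beta_1}$, and we take $\beta_0=0$ with $\beta_1$ arbitrary. These exponents have no unbiased estimator, however much the design is replicated.

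### 5.3 The normal model with dispersion covariates

Duplicates entered the proof only through Lemma 2. In the model of Harvey (1976), contrasts can take their place.

**Theorem 3.** *Let $Y_i\sim N(\eta_i,e^{\lambda_i})$ be independent, with $\eta_i=x_i^T\beta$ and $\lambda_i=z_i^T\theta$. Assume (C1), and let $\int xx^TdQ$ and $\int zz^TdQ$ be nonsingular. Then the conclusions of Theorem 1 hold, with no duplicates required.*

*Proof.* Choose $\bar w_1,\dots,\bar w_d\in\operatorname{supp}Q$ with the same independence properties as before. Use coordinates in which the $z$-part of $\bar w_{k+r}$ is the unit vector $\mathbf e_r$. Now let $\mathcal A$ consist of the polynomials in $\beta$ whose coefficients are holomorphic, with polynomial growth, for $|\Im\theta_r|<3$. Let $\mathcal P$ consist of the functions of polynomial growth in $y$, and let $H(y)=(y,y^2)^T$. We need substitutes for Proposition 1, (5) and (7).

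*Proposition 1.* Only polynomials of degree at most four in $\beta$ will occur. Their monomials are estimated by products of independent least squares estimators from four reserved $k$-tuples near $\bar w_1,\dots,\bar w_k$.

For each $r\le h$, reserve $k+1$ further observations with $\|z_j-\mathbf e_r\|_1\le1/10$, and choose a unit vector $(c_j)$ with $\sum_jc_jx_j=0$. The contrast $\sum_jc_jY_j$ is $N(0,e^{u_r})$, where
$$u_r=\theta_r+F_r(\theta),\qquad F_r(\theta)=\log\sum_jc_j^2e^{(z_j-\mathbf e_r)^T\theta}.$$
For $\max_s|\Im\theta_s|<4$, the summands have arguments at most $0.4$ in absolute value. So $F_r$ is holomorphic, $|\Im F_r|\le0.4$, and $\|\nabla F_r\|_1\le0.1/\cos0.4<1/2$.

By the contraction principle, $\theta=u-F(\theta)$ has a holomorphic solution $\theta(u)$ for $|\Im u_r|<2$. It has linear growth, and $|\Im\theta_r(u)|\le2.4$. Thus every coefficient function is holomorphic in $u$ on that tube.

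Half the squared contrast has density proportional to $e^{-\phi s}s^{-1/2}$, with $\phi=e^{-u_r}$. The proof of Lemma 2, with $g(s)=s^{-1/2}$ and $L_2=2$, now applies to each $u_r$ in turn.

*Identity (5).* The first coordinate of $m_i-\tilde m_i$ is $\eta-\tilde\eta$, which gives $\beta-\tilde\beta$. For $\theta-\tilde\theta$, use
$$\lambda-\tilde\lambda=\frac{\lambda-\tilde\lambda}{e^\lambda-e^{\tilde\lambda}}\big\{E_\zeta Y^2-\tilde EY^2-(\eta+\tilde\eta)(\eta-\tilde\eta)\big\}.$$
The quotient belongs to $\mathcal A$ when $\|z\|_1\le2$.

*Identity (7).* The mean of the score is a quadratic polynomial in $\Delta$ plus a multiple of
$$\chi=e^\lambda-e^{\tilde\lambda}(1+\lambda-\tilde\lambda).$$
With $W=e^{-(\lambda-\tilde\lambda)^2}$, write
$$\chi=W\chi+(1-W)E_\zeta\{(Y-\eta)^2-e^{\tilde\lambda}(1+\lambda-\tilde\lambda)\}.$$
Both $W\chi$ and $1-W$ are $(\lambda-\tilde\lambda)^2$ times controlled elements of $\mathcal A$.

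Lemma 5 and the rest of Section 3.3 now apply, with $t=H$ and with $|Y_i|$ in place of $|Y_i^*|$. ∎

## 6 Conclusions

In linear beta regression with dispersion covariates, one suitably placed duplicate per precision coefficient allows the bias of the coefficients and fitted means to be removed exactly. The variance exceeds the Cramér–Rao bound by only $O(n^{-2})$. Propositions 2 and 3 show that the result cannot extend to $\phi$ itself or to arbitrary nonlinear predictors.

We have not determined whether the duplicates can be dropped for beta responses under (C1), as they can for normal ones, and we have not treated other link functions. The estimators are explicit, but we have not studied them numerically. Their constants may be large, and an estimated mean can fall outside $(0,1)$.

## Appendix

**Proof of Lemma 1.** Put $\tau_1=c+\log(\xi/y)$ and $\tau_2=c+\log\{(1-\xi)/(1-y)\}$. For fixed $\xi\in(0,1)$, the region of integration in $(y,c)$ corresponds to $\tau_1,\tau_2>0$, and
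$$d\tau_1d\tau_2=\frac{dy\,dc}{y(1-y)},\qquad y^p(1-y)^qe^{-c\phi}=\xi^p(1-\xi)^qe^{-p\tau_1-q\tau_2}.$$
Since $\phi(\phi+1)B(p+1,q+1)=pq\,B(p,q)$, we obtain
$$E\Psi_a=pq\iint a^\sharp\Big(\log\frac{\tau_2}{\tau_1}\Big)e^{-p\tau_1-q\tau_2}d\tau_1d\tau_2=\int_{\mathbb R}\frac{a^\sharp(\eta+v)}{4\cosh^2(v/2)}\,dv,$$
where $\eta=\log(p/q)$.

If $a_1$ is a primitive of $a$, then $a^\sharp(v)=\{a_1(v+i\pi)-a_1(v-i\pi)\}/(2\pi i)$. The last integral therefore equals
$$\frac1{2\pi i}\oint\frac{a_1(\eta+w)}{4\sinh^2(w/2)}\,dw,$$
taken around the strip $|\Im w|\le\pi$. Its residue at zero is $a(\eta)$.

For the extension, split the inner integral of $\Psi_a$ at $\xi=y$. In the lower part, substitute $\xi=ye^{-\vartheta c}$. That part becomes
$$yc\int_0^1e^{-\vartheta c}a^\sharp\Big(\log\frac{\tau_2}{\tau_1}\Big)d\vartheta,\qquad \tau_1=(1-\vartheta)c,\quad \tau_2=c+\sum_{j\ge1}\frac{y^j}j(1-e^{-j\vartheta c}).$$
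For $w=u+iv$ with $u>0$, we have $|\Im(1-e^{-w})|\le|v|e^{-u}$ and $\Re(1-e^{-w})\ge ue^{-u}$. So $1-e^{-w}$ lies in the sector $|\arg|\le\psi$ whenever $w$ does.

Consequently, if $|\arg c|\le\psi$, both $\tau_1$ and $\tau_2$ lie in that sector, and $|c|\cos\psi\le|\tau_2|\le|c|/(1-y)$. The argument of $a^\sharp$ then has imaginary part at most $2\psi<L_1-\pi$ in absolute value. Its real part is at most $C+|y^*|+|\log(1-\vartheta)|$ in absolute value.

The lower part is therefore holomorphic in $c$ on the sector, and bounded by $C\min(1,|c|)(1+|y^*|)^N$. The upper part is symmetric. Rotating the ray of integration in $c$ extends $\Psi_a$ to $|\arg\phi|<\pi/2+\psi$. On $|\arg\phi|\le\kappa L_2$, the asserted bound follows because
$$|\phi|\,|\phi+1|\int_0^\infty e^{-\epsilon|\phi|u}\min(1,u)\,du\le2\epsilon^{-2}\qquad(0<\epsilon\le1).\qquad∎$$

**Proof of Lemma 2.** The map $(y,y')\mapsto(yy',(1-y)(1-y'))$ is two-to-one off the diagonal, with absolute Jacobian $|y-y'|$. Its image is $\{\alpha,\alpha'>0,\ \alpha+\alpha'<1\}$, and
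$$(y-y')^2=\{1-(\alpha+\alpha')^2\}\{1-(\alpha-\alpha')^2\}=g(S)^{-2}.$$
With $V=\alpha/(\alpha+\alpha')$, the pair $(S,V)$ therefore has density
$$4B(p,q)^{-2}v^{2p-1}(1-v)^{2q-1}e^{-\phi s}g(s),\qquad b=(2v-1)^2.$$
Given $V$, the density of $S$ is proportional to $e^{-\phi s}g(s)$.

The contour formula and Cauchy's estimate give
$$|a^\flat(c)|+c\,|(a^\flat)'(c)|\le C(1+|\log c|)^N.$$
Substitute $u=c\phi'$ and deform the contour to a fixed one on which $\Re\phi'\le\phi/2$. Fubini's theorem and the residue theorem then give
$$\int_0^\infty e^{-c\phi}a^\flat(c)\,dc=\frac1{2\pi i}\int\frac{a(\log\phi')}{\phi'(\phi-\phi')}\,d\phi'=\frac{a(\log\phi)}{\phi}.$$

The two factors $1-e^{-s}$ and $1-be^{-s}$ are positive, increasing and concave. Hence $s|g'(s)|\le g(s)$ and, for $0<v<1$,
$$g(sv)/g(s)\le\min\{v^{-1},\ v^{-1/2}(1-b)^{-1/2}\}.$$
Write the convolution in $\Upsilon_a$ as $s\int_0^1a^\flat(s(1-v))g(sv)\,dv$ and differentiate. This yields
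$$|\Upsilon_a|\le C\int_0^1\big(1+|\log S|+|\log(1-v)|\big)^N\frac{g(Sv)}{g(S)}\,dv\le C(1+|\log S|)^N(1+|\log(1-b)|).$$
The convolution vanishes at zero, so the Laplace transform of its derivative is $a(\log\phi)$ times that of $g$. Thus $E(\Upsilon_a\mid V)=a(\log\phi)$.

The moment bounds follow from
$$(Y-Y')^2\le S\le-\log(YY'),\qquad 1-b\ge4\alpha\alpha',\qquad P(|Y-Y'|\le\epsilon)\le C\epsilon^{\min(p,q,1)}.\qquad∎$$

**Proof of Lemma 5.** In the Sobolev space $H^d(\mathbb R^d)$, evaluation at $w$ is represented by a vector $\delta_w$ of constant norm. Smooth functions of $w$ belong to this space after multiplication by a fixed cutoff that equals one on the design region.

Assign the unreserved indices independently and uniformly to three sets. Then
$$E\sum_j\Big\|\sum_i\big(1\{i\in I_j\}-\tfrac13\big)\delta_{w_i}\Big\|^2=O(n).$$
Fix an assignment that achieves this bound. Since $K_i(\zeta)$ is a smooth function of $(w_i,\zeta)$, the first assertions follow.

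The map $(\eta_i,\lambda_i)\mapsto m_i$ is a diffeomorphism onto its image. So, for $|\zeta|,|\zeta'|\le R$ and all $n$ beyond a threshold that does not depend on $R$,
$$\sum_{i\in I_j}|m_i(\zeta')-m_i(\zeta)|^2\ge c_Rn|\zeta'-\zeta|^2.$$
Also, as a function of $w$, the difference $m(\zeta')-m(\zeta)$ has Sobolev norm at most $C_R|\zeta'-\zeta|$.

Let
$$\mathcal E=\Big\|n^{-1}\sum_{i\in I_j}\{H(Y_i)-m_i(\zeta)\}\otimes\delta_{w_i}\Big\|.$$
The Marcinkiewicz–Zygmund inequality in Hilbert space gives $E\mathcal E^\nu=O(n^{-\nu/2})$ for every $\nu\ge2$.

Suppose that $|\zeta|\le R-1$ and $|\tilde\zeta|\le R\le R_n$. Comparing the criterion at $\tilde\zeta$ with its value at the grid point nearest to $\zeta$ gives
$$c_R|\Delta|^2\le C_R\{n^{-2}+\mathcal E(|\Delta|+n^{-1})\},\qquad\text{so that}\qquad|\Delta|\le C'_R(\mathcal E+n^{-1}).$$
If $C'_{R_n}\le n^{1/4}$, then $P(|\Delta|>1)$ is smaller than every power of $n^{-1}$. On the event $|\Delta|\le1$ the inequality holds with a fixed $R$, which gives the fourth moment bound. ∎
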